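# How Many Facets Does a Disturbance Filter Need? Order-Sharp Margins for Tube-MPC under Actuator Misalignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filter-based system level tube-MPC (SLTMPC) encloses model uncertainty using an auxiliary polytope with $q$ facets. We study how much uncertainty such an enclosure can tolerate while the tube starting at the origin stays bounded. The plant is fully actuated, with $n\ge2$ poles at $e^\delta\ge1$ and skew-symmetric input uncertainty. For small $\delta$, the best controller tolerates uncertainty of order $\delta^{-1/2}$. We show that recursively feasible SLTMPC tolerates at most $(q/2)^{1/(n-1)}$ at any horizon, and we find its exact margin at $\delta=0$. We then allow a new polytope at every prediction step, together with nonlinear filters and controllers. The margin is still at most $(q/\delta)^{1/(n+1)}$. For fixed $n$, small $\delta$ and $q\ge2(2n)^{n-1}$, a nonlinear construction attains the order $\min\{(q/\delta)^{1/(n+1)},\delta^{-1/2}\}$, which is therefore optimal. In the plane, the existing SLTMPC problem solved in a rotating frame comes within a factor $4^{1/3}+o(1)$ of the best $q$-facet enclosure as $q^2\delta\to0$. With a square and a horizon of order $\delta^{-1/3}$, this raises the margin from at most $1$ to order $\delta^{-1/3}$.

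## 1 Introduction

Tube-based model predictive control (MPC) certifies robustness by enclosing all predicted states in a sequence of sets. One strategy fixes the complexity of these sets, as homothetic and configuration-constrained tubes do [3, 4]. This restriction is known to cost robustness. Dmitriev and Dynkin [6] related the number of sides of an invariant polygon to the rotation it can accommodate. Ahmadi and Jungers [7] showed that stable planar switched systems can need polytopic Lyapunov functions with arbitrarily many facets. Periodically varying sets have been proposed to reduce this complexity [5].

A second strategy fixes only the complexity of the disturbance enclosure. Chen et al. [2] write the lumped uncertainty as the output of an optimized filter driven by a box-bounded signal. Sieber, Didier and Zeilinger [1] replace the box by a general polytope and add terminal constraints that give recursive feasibility. Each tube cross-section is then a Minkowski sum of up to $N$ linear images of the polytope, where $N$ is the horizon. Cross-sections can thus have arbitrarily many facets, and the bounds in [6, 7] do not apply. This leaves open whether a long filter can replace a complex polytope, and how much a better parameterization of the filter could gain.

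*Contributions:* We answer both questions for one family of plants.

(i) We bound the margin of [1] by the cotangent of a spherical covering radius, independently of the horizon and the terminal design. The bound is exact for integrators (Theorem 1).

(ii) We prove a facet lower bound that allows freely changing disturbance polytopes, nonlinear filters and nonlinear controllers (Theorem 2). We know of no earlier bound for this class.

(iii) We show that this bound has the right order when the instability is weak. In the plane, a rotating version of [1] attains it (Theorem 3). In every fixed dimension, a nonlinear tube attains it once $q\ge2(2n)^{n-1}$ (Theorem 4).

The proof of (ii) adapts an idea from the maximum overhang problem. Paterson et al. [8, Lemmas 4.4, 5.2, 5.10] compare two functionals of a mass distribution and apply the Cauchy–Schwarz inequality. Here area and perimeter play those roles. Our exponent $n+1$ parallels the exponent $d+2$ for controlled diffusion on $\mathbb Z^d$ [9], with $d=n-1$.

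Section 2 states the problem. Sections 3 and 4 treat fixed and changing disturbance sets, Section 5 gives the matching constructions, and Section 6 evaluates the bounds.

## 2 Preliminaries

### 2.1 Notation & Definitions

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball and $\oplus$ for Minkowski addition. The support function of a compact set $K$ is $h_K(\theta)=\max_{x\in K}\theta^\top x$. The quantity
$$|\nu\wedge u|=\big(|\nu|^2|u|^2-(\nu^\top u)^2\big)^{1/2}$$
is a seminorm in each argument. The relation $\asymp_n$ means equality up to positive factors depending only on $n$.

For compact convex planar sets we use Cauchy's formula $\operatorname{per}K=\int_0^{2\pi}h_K(\cos\phi,\sin\phi)\,d\phi$ and the isoperimetric inequality $4\pi\operatorname{area}K\le(\operatorname{per}K)^2$ [10].

Let $\mu_n(\beta)$ be the fraction of the unit sphere in $\mathbb R^n$ covered by a cap of angular radius $\beta\le\pi/2$. Substituting $s=t\sin\beta$ in the numerator gives
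$$\mu_n(\beta)=\frac{\int_0^{\sin\beta}s^{n-2}(1-s^2)^{-1/2}ds}{2\int_0^1t^{n-2}(1-t^2)^{-1/2}dt}\le\tfrac12\sin^{n-1}\beta.\tag{1}$$

For $q\ge n+1$, the *covering radius* $\vartheta_n(q)<\pi/2$ is the least radius for which $q$ closed caps cover the sphere. We have $\vartheta_2(q)=\pi/q$, and the usual volume argument gives $\tan\vartheta_n(q)\asymp_nq^{-1/(n-1)}$.

### 2.2 Problem Formulation

For $n\ge2$, $a=e^\delta\ge1$ and $\epsilon>0$, consider
$$x(k+1)=a\,x(k)+(I+\Delta(k))\,u(k)+w(k),\tag{2}$$
$$\Delta(k)\in\mathcal D_\epsilon=\{\Delta:\Delta=-\Delta^\top,\ \|\Delta\|_2\le\epsilon\},\qquad w(k)\in\mathcal W.$$
The polytope $\mathcal W$ contains $r_w\mathbb B$ for some $r_w>0$. The applied input can deviate in direction from the commanded one by up to $\arctan\epsilon$. Throughout, $\beta\in(0,\pi/2)$ is defined by
$$\cot\beta=\epsilon.$$

Since $\Delta u\perp u$, we have
$$\max_{\Delta\in\mathcal D_\epsilon}\nu^\top\Delta u=\epsilon|\nu\wedge u|.\tag{3}$$
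The maximum is attained by a matrix $\epsilon(gf^\top-fg^\top)$ with $f,g$ orthonormal.

**Remark 1.** For $n=2$, the set $\mathcal D_\epsilon$ is a segment, so (2) is a two-vertex instance of the model in [1]. For $n\ge3$ it is not a polytope. However, our impossibility results hold for any uncertainty set containing the matrices $\epsilon(gf^\top-fg^\top)$, and our constructions work for any subset of $\mathcal D_\epsilon$. Both therefore transfer to polytopic approximations, with an arbitrarily small change in $\epsilon$. In [1], $\Delta$ is constant, but the constraints are imposed separately at each step and do not change if it varies.

The following definition isolates the enclosure step of filter-based methods.

**Definition 1 (Lumped tube).** A lumped tube of length $T\le\infty$ consists of compact sets $\mathcal R_t$ with $0\in\mathcal R_0$ and nonempty bounded sets
$$\mathcal W_t=\{y:\nu_{t,l}^\top y\le c_{t,l},\ l=1,\dots,q_t\},\qquad|\nu_{t,l}|=1.$$
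For every $t<T$ and $x\in\mathcal R_t$, there must be an input $u$ and a center $p$ such that
$$ax+(I+\Delta)u+w\ \in\ p+\mathcal W_t\ \subseteq\ \mathcal R_{t+1}\qquad\forall\Delta\in\mathcal D_\epsilon,\ w\in\mathcal W.\tag{4}$$
The tube is *bounded* if $T=\infty$ and $\bigcup_t\mathcal R_t$ is bounded.

The center $p$ represents the nominal prediction together with the filter's memory. The dependence of $u$ and $p$ on $x$ is arbitrary, and so is the complexity of $\mathcal R_t$. Ordinary polytopic tubes are the case $\mathcal W_t=\mathcal R_{t+1}$, $p=0$.

We compare three margins. Each is the supremum of the $\epsilon$ with the stated property:

- $\epsilon_{\rm SL}(q)$: the receding horizon problem of [1, Section 4] is feasible at $x=0$ for some auxiliary polytope with at most $q$ facets, some horizon, some terminal ingredients and some compact constraint sets $\mathcal X,\mathcal U$.
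- $\epsilon_{\rm var}(q)$: a bounded lumped tube with all $q_t\le q$ exists.
- $\epsilon_{\rm opt}$: some causal controller keeps the state uniformly bounded from $x(0)=0$.

By scaling, choosing $\mathcal X,\mathcal U$ large is equivalent to fixing them and taking $\mathcal W$ small.

**Proposition 1.** The optimal margin is $\epsilon_{\rm opt}=(a^2-1)^{-1/2}$, which is infinite for $a=1$.

*Proof.* For any $x$ and $u$, choose $\Delta$ with $|\Delta u|=\epsilon|u|$ and with the worse of the two signs. Then
$$|ax+u+\Delta u|^2\ge|ax+u|^2+\epsilon^2|u|^2\ge a^2\cos^2\beta\,|x|^2.$$
The uncertainty can therefore enforce $|x^+|\ge a\cos\beta\,|x|+r_w$. Conversely, $u=-a\sin^2\beta\;x$ gives $|x^+|\le a\cos\beta\,|x|+|w|$. Boundedness is thus achievable exactly when $a\cos\beta<1$, that is, when $\epsilon^2(a^2-1)<1$. ∎

## 3 SLTMPC with a Fixed Disturbance Set

We restate the constraints of [1, Section 4] for $x^+=Ax+(I+\Delta)u+w$, after eliminating the filter variables through the equality constraints. For (2), $A=aI$.

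The design consists of a polytope $\bar{\mathcal W}$ with the origin in its interior, a terminal gain $K_f$ and a terminal set $\mathcal Z_f$. The variables are nominal states and inputs $z_i,v_i$, scalars $\alpha,\sigma_i\ge0$, a matrix $\Gamma$, and responses $\Phi^x_{i,j},\Phi^u_{i,j}$ for $0\le j<i\le N$, with $\Phi^x_{i,i-1}=\sigma_iI$. Define
$$\psi_i=Az_i+(I+\Delta)v_i-z_{i+1},\qquad\Psi_{i,j}=A\Phi^x_{i,j}+(I+\Delta)\Phi^u_{i,j}-\Phi^x_{i+1,j},$$
where $\Phi^x_{N+1,0}=\Gamma$ and $\Phi^x_{N+1,j}=\Phi^x_{N,j-1}$ for $j\ge1$. Write $\mathcal F_i(\Phi)=\bigoplus_{j<i}\Phi_{i,j}\bar{\mathcal W}$. For all $i<N$ and all $\Delta$, the constraints are
$$z_0=x,\qquad z_i+\mathcal F_i(\Phi^x)\subseteq\mathcal X,\qquad v_i+\mathcal F_i(\Phi^u)\subseteq\mathcal U,\tag{5a}$$
$$\psi_i+\mathcal F_i(\Psi)\oplus\mathcal W\subseteq\sigma_{i+1}\bar{\mathcal W},\tag{5b}$$
$$z_N\in\alpha\mathcal Z_f,\qquad\alpha\mathcal Z_f\oplus\mathcal F_N(\Phi^x)\subseteq\mathcal X,\qquad\alpha K_f\mathcal Z_f\oplus\mathcal F_N(\Phi^u)\subseteq\mathcal U,\tag{5c}$$
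$$\alpha(A+K_f)\mathcal Z_f\oplus\Gamma\bar{\mathcal W}\subseteq\alpha\mathcal Z_f,\tag{5d}$$
$$\alpha\Delta K_f\mathcal Z_f\oplus\mathcal F_N(\Psi)\oplus\mathcal W\subseteq\sigma_N\bar{\mathcal W}.\tag{5e}$$

The next two lemmas give a necessary and a sufficient condition for feasibility.

**Lemma 1.** A solution of (5) at $x=0$ yields a bounded lumped tube in which every $\mathcal W_t$ is a nonnegative multiple of $\bar{\mathcal W}$. Consequently, $\epsilon_{\rm SL}(q)\le\epsilon_{\rm var}(q)\le\epsilon_{\rm opt}$.

*Proof.* For $t<N$, set $\mathcal R_t=z_t+\mathcal F_t(\Phi^x)$ and $\mathcal W_t=\sigma_{t+1}\bar{\mathcal W}$. For $t\ge N$, set $\mathcal R_t=\alpha\mathcal Z_f\oplus\mathcal F_N(\Phi^x)$ and $\mathcal W_t=\sigma_N\bar{\mathcal W}$.

If $t<N$ and $x=z_t+\sum_{j<t}\Phi^x_{t,j}\xi_j$ with $\xi_j\in\bar{\mathcal W}$, take
$$u=v_t+\sum_{j<t}\Phi^u_{t,j}\xi_j,\qquad p=z_{t+1}+\sum_{j<t}\Phi^x_{t+1,j}\xi_j.$$
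Then (4) follows from (5b) and $z_N\in\alpha\mathcal Z_f$.

If $t\ge N$ and $x=z+\sum_{j<N}\Phi^x_{N,j}\xi_j$ with $z\in\alpha\mathcal Z_f$, take
$$u=K_fz+\sum_{j<N}\Phi^u_{N,j}\xi_j,\qquad p=(A+K_f)z+\sum_{j<N}\Phi^x_{N+1,j}\xi_j.$$
Then (4) follows from (5d) and (5e). ∎

Without terminal constraints, the same argument gives a lumped tube of length $N$. If the blocks $\sigma_iI$ are replaced by invertible matrices, the sets $\mathcal W_t$ change shape but keep their number of facets.

**Lemma 2.** Let $\Phi_k,U_k$, $k\ge0$, be matrices with $\Phi_0=I$ and $\Phi_k=U_k=0$ for $k\ge N$. Suppose that, for some $\lambda\in[0,1)$ and all $\Delta$,
$$\bigoplus_k\Theta_k\bar{\mathcal W}\subseteq\lambda\bar{\mathcal W},\qquad\Theta_k:=A\Phi_k+(I+\Delta)U_k-\Phi_{k+1}.\tag{6}$$
Suppose also that $\sigma>0$ satisfies
$$\mathcal W\subseteq(1-\lambda)\sigma\bar{\mathcal W},\qquad\mathcal S:=\sigma\bigoplus_k\Phi_k\bar{\mathcal W}\subseteq\mathcal X,\qquad\sigma\bigoplus_kU_k\bar{\mathcal W}\subseteq\mathcal U.$$
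Then (5) is feasible on $\mathcal S$, which is a neighborhood of the origin.

*Proof.* Write $x=\sigma\sum_k\Phi_k\xi_k$ with $\xi_k\in\bar{\mathcal W}$. Take $\alpha=0$, $\Gamma=0$, $\sigma_i=\sigma$ and
$$z_i=\sigma\sum_k\Phi_{k+i}\xi_k,\quad v_i=\sigma\sum_kU_{k+i}\xi_k,\quad\Phi^x_{i,j}=\sigma\Phi_{i-1-j},\quad\Phi^u_{i,j}=\sigma U_{i-1-j}.$$
Then $z_N=0$, and (5a), (5c) and (5d) hold. Moreover, $\psi_i=\sigma\sum_k\Theta_{k+i}\xi_k$ and $\Psi_{i,j}=\sigma\Theta_{i-1-j}$. The left sides of (5b) and (5e) therefore lie in $\sigma\lambda\bar{\mathcal W}\oplus\mathcal W\subseteq\sigma\bar{\mathcal W}$. ∎

The terminal ingredients play no role in this solution. The standing requirements on them in [1] are met by $K_f=-A$ and $\mathcal Z_f=\bar{\mathcal W}$, after scaling $\bar{\mathcal W}$ down if necessary.

### 3.1 Theoretical Limits

The basic obstruction is that control can shrink a lumped tube only in directions close to a facet normal of the current disturbance set. Let $\mathcal C_t$ be the union of the open caps of radius $\beta$ centered at $\nu_{t,1},\dots,\nu_{t,q_t}$.

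**Lemma 3.** In every lumped tube, every unit vector $\theta\notin\mathcal C_t$ satisfies
$$h_{\mathcal R_{t+1}}(\theta)\ge a\,h_{\mathcal R_t}(\theta)+r_w.\tag{7}$$

*Proof.* We omit the index $t$ from $\nu_{t,l}$ and $c_{t,l}$. By linear programming duality, there are $\lambda_l\ge0$ with $\theta=\sum_l\lambda_l\nu_l$ and $h_{\mathcal W_t}(\theta)=\sum_l\lambda_lc_l$. We first show that
$$\theta^\top u+\epsilon\sum_l\lambda_l|\nu_l\wedge u|\ge0\qquad\forall u.\tag{8}$$
This is clear if $\theta^\top u\ge0$. Otherwise, scale $u$ so that $-u=\theta+b/\epsilon$ with $b\perp\theta$. We must show that $\epsilon\sum_l\lambda_l|\nu_l\wedge u|\ge1$.

If $|b|\ge1$, the triangle inequality bounds this sum below by $\epsilon|\theta\wedge u|=|b|\ge1$.

If $|b|<1$, write $\nu_l=s_l\theta+r_l/\epsilon$ with $r_l\perp\theta$. The condition $\theta\notin\mathcal C_t$ gives $s_l\le|r_l|$. Expanding the definition of the wedge norm yields
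$$\epsilon^2|\nu_l\wedge u|^2=|r_l-s_lb|^2+\epsilon^{-2}|r_l\wedge b|^2.$$
We claim that $|r_l-s_lb|\ge s_l-b^\top r_l$. For $s_l\ge0$, this follows from
$$|r_l-s_lb|^2-(s_l-b^\top r_l)^2\ge(|r_l|^2-s_l^2)(1-|b|^2)\ge0.$$
For $s_l<0$, it follows from $|r_l-s_lb|\ge-b^\top(r_l-s_lb)\ge s_l-b^\top r_l$. Since $\sum_l\lambda_ls_l=1$ and $\sum_l\lambda_lr_l=0$, summing with weights $\lambda_l$ proves (8).

Now take $x\in\mathcal R_t$ with its $u$ and $p$, and let $w=r_w\theta$. By (3) and (4),
$$c_l\ge\nu_l^\top(ax+w-p+u)+\epsilon|\nu_l\wedge u|.$$
Summing with weights $\lambda_l$ and using (8) gives
$$a\,\theta^\top x+r_w\le\theta^\top p+h_{\mathcal W_t}(\theta)\le h_{\mathcal R_{t+1}}(\theta).\qquad∎$$

**Theorem 1.** Let $q\ge n+1$. For every $\tau\ge\tan\vartheta_n(q)$,
$$\frac{\tau}{a(1+\tau^2)-1}\ \le\ \epsilon_{\rm SL}(q)\ \le\ \cot\vartheta_n(q)\ \le\ (q/2)^{1/(n-1)}.$$
The lower bound needs only $N=1$. In particular, $\epsilon_{\rm SL}(q)=\cot\vartheta_n(q)$ for $a=1$. For $0<\delta\le1$,
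$$\epsilon_{\rm SL}(q)\asymp_n\min\{q^{1/(n-1)},\delta^{-1/2}\}.$$

*Proof.* Suppose $\epsilon\ge\cot\vartheta_n(q)$, so that $\beta\le\vartheta_n(q)$. Some unit vector $\theta$ then makes an angle of at least $\beta$ with every facet normal of $\bar{\mathcal W}$. If (5) were feasible at the origin, Lemmas 1 and 3 would give a bounded tube with
$$h_{\mathcal R_T}(\theta)\ge r_w(1+a+\dots+a^{T-1})\qquad\forall T,\tag{9}$$
a contradiction. The rightmost inequality follows from (1) and $q\,\mu_n(\vartheta_n(q))\ge1$.

For the lower bound, let the $\nu_l$ be the centers of an optimal covering and set $\bar{\mathcal W}=\{y:\nu_l^\top y\le1\ \forall l\}$. Then $\mathbb B\subseteq\bar{\mathcal W}\subseteq\sqrt{1+\tau^2}\,\mathbb B$. With $N=1$ and $U_0=-\frac{a\tau}{\tau+\epsilon}I$, we get
$$\Theta_0=\frac{a(\epsilon I-\tau\Delta)}{\tau+\epsilon},\qquad\|\Theta_0\|_2\le\frac{a\epsilon\sqrt{1+\tau^2}}{\tau+\epsilon}.$$
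The inclusion (6) thus holds with $\lambda=a\epsilon(1+\tau^2)/(\tau+\epsilon)$. This is less than one whenever $\epsilon$ is below the stated lower bound, and Lemma 2 applies.

For the order statement, take $\tau=\max\{\tan\vartheta_n(q),\sqrt\delta\}$. The lower bound is then at least $1/(5\tau)$. Proposition 1 supplies the additional upper bound $(2\delta)^{-1/2}$. ∎

For the axis-aligned boxes of [2], the direction $\theta=(1,\dots,1)/\sqrt n$ gives (9) as soon as $\epsilon\ge1/\sqrt{n-1}$. A planar integrator can be stabilized under any misalignment bound below $90^\circ$, but box-based tubes diverge from $45^\circ$ on.

## 4 Tubes with Changing Disturbance Sets

The proof of Theorem 1 uses a direction that the caps never cover. If the normals change, no such direction need exist. We therefore bound how much a tube can shrink on average when it may shrink in only a few directions at each step. We do this in the plane and then average over planar projections.

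Let $J$ denote rotation by $90^\circ$, and identify an angle $\phi$ with $e_\phi=(\cos\phi,\sin\phi)$.

**Lemma 4.** Let $K\subseteq K'$ be nonempty compact convex planar sets. Suppose that every $y\in K'$ admits a $v$ such that both points $y+v\pm\epsilon Jv$ lie in $K$. Then $f=h_{K'}-h_K$ satisfies
$$\operatorname{per}K\ge\cos\beta\operatorname{per}K',\qquad\int_0^{2\pi}f^2\,d\phi\le\frac{2\beta}{\epsilon}\big(\operatorname{area}K'-\operatorname{area}K\big).$$

*Proof.* We have $e_{\phi\pm\beta}=\cos\beta\,e_\phi\pm\sin\beta\,Je_\phi$ and $\epsilon\sin\beta=\cos\beta$. Hence, for $y\in K'$,
$$2\cos\beta\;e_\phi^\top y=e_{\phi-\beta}^\top(y+v+\epsilon Jv)+e_{\phi+\beta}^\top(y+v-\epsilon Jv)\le h_K(\phi-\beta)+h_K(\phi+\beta).$$
Maximizing over $y$ and integrating gives the first claim.

For the second claim, consider the sets $S_\phi=\{y\in K':e_\phi^\top y>h_K(\phi)\}\subseteq K'\setminus K$. Given $y\in K'$ and its $v$, put $m_\pm=-e_\phi^\top(v\pm\epsilon Jv)$.

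If $y\in S_\phi$, then both $m_\pm$ are positive. Thus $v\ne0$, and $e_\phi$ is within angle $\beta$ of $-v$. Each point therefore lies in $S_\phi$ for a set of angles of measure at most $2\beta$. By Fubini's theorem,
$$\int_0^{2\pi}\operatorname{area}S_\phi\,d\phi\le2\beta\,(\operatorname{area}K'-\operatorname{area}K).$$

Next, suppose $f(\phi)>0$ and let $y$ maximize $e_\phi^\top y$ over $K'$. Then $m_\pm\ge f(\phi)$. The triangle with vertices
$$y,\qquad y+\frac{f(\phi)}{m_+}(v+\epsilon Jv),\qquad y+\frac{f(\phi)}{m_-}(v-\epsilon Jv)$$
lies in $S_\phi$, apart from its base. Its area is $\epsilon|v|^2f(\phi)^2/(m_+m_-)$, and $m_+m_-\le(e_\phi^\top v)^2\le|v|^2$. Therefore $\operatorname{area}S_\phi\ge\epsilon f(\phi)^2$, which completes the proof. ∎

### 4.1 Theoretical Limits

By Lemma 4, a reduction of the perimeter that is concentrated in few directions uses up a large area. The isoperimetric inequality limits the area available.

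**Theorem 2.** Every lumped tube of finite length $T\ge2$ with $\mathcal R_T\subseteq r_x\mathbb B$ satisfies
$$(T-1)\,\delta\ \le\ \frac{2\beta\,\mu_n(\beta)}{\epsilon\cos\beta}\sum_{t=1}^{T-1}q_t+\ln\frac{r_x}{r_w}+\frac1{2\cos\beta}.\tag{10}$$
A bounded lumped tube with all $q_t\le q$ therefore requires
$$q\ \ge\ \delta\,\epsilon^3(1+\epsilon^2)^{(n-2)/2}.\tag{11}$$
For $\delta>0$, it follows that $\epsilon_{\rm var}(q)\le(q/\delta)^{1/(n+1)}$. For $n=2$, the sharper bound $\epsilon_{\rm var}(q)\le(2q/(\pi\delta))^{1/3}$ holds.

*Proof.* Fix a two-dimensional subspace $E$ with orthogonal projection $\Pi$. Extend the quarter turn $J$ of $E$ by zero on $E^\perp$, so that $\pm\epsilon J\in\mathcal D_\epsilon$. Define the nested convex sets
$$K_t=\operatorname{co}\bigcup_{s=t}^Ta^{-s}\,\Pi\mathcal R_s,\qquad t=1,\dots,T,$$
and let $P_t=\operatorname{per}K_t$. Each $\mathcal R_s$ with $s\ge1$ contains a ball of radius $r_w$. Hence
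$$P_1\ge2\pi r_w/a,\qquad0<P_T\le2\pi r_xa^{-T}.\tag{12}$$

*One step.* The pair $K_{t+1}\subseteq K_t$ satisfies the hypothesis of Lemma 4. For $y\in K_{t+1}$, take $v=0$. For $y=a^{-t}\Pi x$ with $x\in\mathcal R_t$, take $v=a^{-t-1}\Pi u$ and apply (4) with $w=0$ and $\Delta=\pm\epsilon J$. All other points of $K_t$ are convex combinations of these.

Let $m_t$ be the fraction of the unit circle of $E$ that lies in $\mathcal C_t$. By Lemma 3, $h_{K_t}-h_{K_{t+1}}$ vanishes on the rest of the circle. Cauchy's formula, the Cauchy–Schwarz inequality and Lemma 4 give
$$(P_t-P_{t+1})^2\le2\pi m_t\,\frac{2\beta}{\epsilon}\,(\operatorname{area}K_t-\operatorname{area}K_{t+1}).\tag{13}$$

*Summation over time.* Define
$$s_t=1-\frac{P_{t+1}}{P_t}\in[0,1-\cos\beta],\qquad\iota_t=\frac{4\pi\operatorname{area}K_t}{P_t^2}\in[0,1].$$
Dividing (13) by $P_t^2$ gives $s_t^2\le(\beta/\epsilon)\,m_td_t$, where
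$$0\le d_t:=\iota_t-\iota_{t+1}(1-s_t)^2\le\iota_t-\iota_{t+1}+2s_t.$$
Let $S=\sum_ts_t$ and $M=(\beta/\epsilon)\sum_tm_t$, with sums over $1\le t<T$. The terms $\iota_t$ telescope, so a second application of Cauchy–Schwarz gives
$$S^2\le M\sum_td_t\le M(1+2S).$$
Thus $S\le M+\sqrt{M^2+M}\le2M+\frac12$. Together with (12), this yields
$$(T-1)\delta-\ln\frac{r_x}{r_w}\le\ln\frac{P_1}{P_T}=\sum_t\ln\frac1{1-s_t}\le\sum_t\frac{s_t}{1-s_t}\le\frac{2M+\frac12}{\cos\beta}.$$

*Averaging over planes.* The left side does not depend on $E$. A uniform point on the unit circle of a uniformly random plane is uniform on the sphere. The mean of $m_t$ is therefore the normalized measure of $\mathcal C_t$, which is at most $q_t\mu_n(\beta)$. This proves (10).

For a bounded tube, letting $T\to\infty$ gives
$$q\ge\frac{\delta\,\epsilon\cos\beta}{2\beta\,\mu_n(\beta)}.$$
Now (11) follows from (1), $\beta\le1/\epsilon$ and $\sin\beta=(1+\epsilon^2)^{-1/2}$. Its right side is at least $\delta\epsilon^{n+1}$.

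For $n=2$, use $\mu_2(\beta)=\beta/\pi$ and $\beta^2\le4\tan^2(\beta/2)\le\sin\beta\tan\beta$ to obtain $q\ge\frac\pi2\delta\epsilon^3$. ∎

The required number of facets can be exponential in $n$ even when the uncertainty polytope has few vertices.

**Corollary 1.** Let $\delta=1/(5n^2)$, and let $\Delta$ range over the convex hull of the $n(n-1)$ matrices $\pm n(e_ie_j^\top-e_je_i^\top)$, $i<j$. A scalar gain robustly stabilizes (2), but every bounded lumped tube has $\sup_tq_t\ge2^{n/2}/(10n^2)$.

*Proof.* The polytope lies in $\mathcal D_n$ and $n^2(a^2-1)<1$, so the gain from Proposition 1 applies. For orthonormal $f,g$, the entries of $gf^\top-fg^\top$ above the diagonal have Euclidean norm one, and hence $\ell_1$-norm at most $n$. These matrices therefore belong to the polytope. By Remark 1, (11) holds with $\epsilon=1$. ∎

**Remark 2.** A short shrinking horizon with a separately computed terminal set can be feasible beyond these margins, because that set certifies all later steps. Bounds (9) and (10) show that such a formulation becomes infeasible at the origin once its horizon is long enough, whatever terminal set inside $\mathcal X$ is used. A decrease of the feasible region of [2] with the horizon was observed numerically, on another plant, in [1, Section 6].

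## 5 Tubes that Attain the Bound

### 5.1 SLTMPC in a Rotating Frame

Let $n=2$ and identify the plane with $\mathbb C$. Then $I+\Delta$ is multiplication by $1+\mathrm is$ with $|s|\le\epsilon$. For integers $q,L\ge3$, put
$$\gamma=\frac{2\pi}{qL},\qquad\zeta=e^{-\mathrm i\gamma}.$$
In the coordinates $\tilde x(k)=\zeta^kx(k)$ and $\tilde u(k)=\zeta^{k+1}u(k)$, the plant is again time-invariant:
$$\tilde x^+=a\zeta\,\tilde x+(1+\mathrm is)\,\tilde u+\tilde w.\tag{14}$$

For (14), we use a polygonal disturbance set containing all rotations of $\mathcal W$. As constraints, we use polygonal neighborhoods of the origin whose rotations all lie in $\mathcal X$ and $\mathcal U$, respectively. The controller rotates the measurement, solves the problem of [1] for (14), and rotates the input back.

**Theorem 3.** Let $\bar{\mathcal W}$ be a regular $q$-gon centered at the origin, and suppose that
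$$\epsilon\le\cot\gamma,\qquad L\delta\le\gamma^2,\qquad N\ge L-1.$$
If $\mathcal W$ is small enough relative to $\mathcal X$ and $\mathcal U$, then (5) for system (14) is feasible on a neighborhood of the origin. The resulting controller is recursively feasible and satisfies the original constraints.

For $0<q^2\delta\le4\pi^2/27$, one can take $L=\lfloor(4\pi^2/(q^2\delta))^{1/3}\rfloor$. As $q^2\delta\to0$, this gives
$$(1-o(1))\Big(\frac q{2\pi\delta}\Big)^{1/3}=\cot\gamma\ \le\ \epsilon_{\rm var}(q)\ \le\ \Big(\frac{2q}{\pi\delta}\Big)^{1/3}.\tag{15}$$

*Proof.* The filter splits each auxiliary disturbance into two parts. One is enclosed again after one step and the other after $L-1$ steps. Modulo the symmetry $\zeta^L\bar{\mathcal W}=\bar{\mathcal W}$, these parts have then turned through opposite angles. The controller turns both back, and the two misalignment errors cancel in the Minkowski sum.

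Let $\kappa=1/(1+a^{L-2})$ and $\rho=(1-\kappa)a=\kappa a^{L-1}$. Choose
$$\Phi_0=1,\qquad\Phi_k=\kappa(a\zeta)^k\quad(1\le k\le L-2),$$
$$U_0=\mathrm i\rho\sin\gamma,\qquad U_{L-2}=-\mathrm i\zeta^L\rho\sin\gamma,$$
with all other coefficients zero. With $A=a\zeta$, all residuals in (6) vanish except
$$\Theta_0=\rho\zeta+(1+\mathrm is)U_0=\rho(\cos\gamma-s\sin\gamma),$$
$$\Theta_{L-2}=\rho\zeta^{L-1}+(1+\mathrm is)U_{L-2}=\zeta^L\rho(\cos\gamma+s\sin\gamma).$$
Since $|s|\le\cot\gamma$, both factors $\cos\gamma\pm s\sin\gamma$ are nonnegative. Convexity and $\zeta^L\bar{\mathcal W}=\bar{\mathcal W}$ give
$$\Theta_0\bar{\mathcal W}\oplus\Theta_{L-2}\bar{\mathcal W}=2\rho\cos\gamma\;\bar{\mathcal W},$$
independently of $s$.

The inequality $1+a^{L-2}\ge2a^{(L-2)/2}$ gives $2\rho\le a^{L/2}$. Also, $\cos\gamma<e^{-\gamma^2/2}$ for $0<\gamma<\pi/2$. Hence
$$\lambda=2\rho\cos\gamma<e^{(L\delta-\gamma^2)/2}\le1,$$
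and Lemma 2 gives feasibility.

The recursive feasibility theorem of [1, Section 4.1] states that the feasible set of (5) is robustly positively invariant under the MPC law. Its proof concerns a single step, so it applies to (14) with varying $s$. The choice of the rotated constraint sets then ensures the original constraints.

Finally, the proof of Lemma 1 applies unchanged with $A=a\zeta$. Rotating its tube back gives a bounded lumped tube for (2) whose disturbance sets are $q$-gons. This proves the lower bound in (15), and Theorem 2 gives the upper bound. ∎

The two sides of (15) differ asymptotically by the factor $4^{1/3}<1.59$. In this regime, nonlinear filters and freely optimized $q$-gons can gain no more than that factor over the rotating design.

### 5.2 Nonlinear Tubes in Every Dimension

In higher dimensions, we shrink a ball a few caps at a time. All required flat faces are held in one fixed zonotope, so that changing the disturbance set does not enlarge the tube.

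**Theorem 4.** For each $n\ge2$ there is a $c_n>0$ with the following property. If $\epsilon\ge1$, $q\ge2(2n)^{n-1}$ and
$$\delta\le c_n\min\{q\,\epsilon^{-(n+1)},\ \epsilon^{-2}\},\tag{16}$$
then a periodic lumped tube with all $q_t\le q$ exists. Consequently, for $q\ge2(2n)^{n-1}$ and $0<\delta\le c_n$,
$$\epsilon_{\rm var}(q)\asymp_n\min\{(q/\delta)^{1/(n+1)},\ \delta^{-1/2}\}.$$

*Proof.* Set
$$L=\lceil50n^3\epsilon\rceil,\qquad r=\frac{\sqrt n}L,\qquad b=\min\Big\{L,\Big\lfloor\frac{(q/2)^{1/(n-1)}}{2n}\Big\rfloor\Big\}\ge1.$$
Below, $C_n$ denotes constants depending only on $n$.

*Step 1: the zonotope and its batches.* For $i\ne j$ and integers $|k|\le L$, let
$$g_{ijk}=\frac1L\Big(e_j-\frac kLe_i\Big),\qquad Z=\bigoplus_{i,j,k}[-g_{ijk},g_{ijk}]\subseteq5n^2\mathbb B.$$
Partition $\{-L,\dots,L\}$ into at most $3L/b$ intervals, each with at most $b$ integers. A *batch* consists of an index $i$ and one interval $I_j$ for each $j\ne i$. Number the batches $t=0,\dots,T_0-1$, where $T_0\le n(3L/b)^{n-1}$.

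For batch $t$, let $Z_t$ be the sum of the segments $[-g_{ijk},g_{ijk}]$ with $j\ne i$ and $k\in I_j$. Then $Z=Z_t\oplus Z_t'$, where $Z_t'$ is the sum of the remaining segments. Let $\mathcal N_t$ be the set of unit vectors obtained by normalizing
$$\pm\Big(e_i+\sum_{j\ne i}\frac{k_j}Le_j\Big),\qquad k_j\in I_j.$$

Over all batches, these are the radial projections of the points of $L^{-1}\mathbb Z^n$ on the boundary of $[-1,1]^n$. Each occurs in at most $n$ batches. Radial projection from that boundary is $1$-Lipschitz, and its inverse is $C_n$-Lipschitz. Every unit vector is therefore within $r$ of one of these points, and within $2r$ of at most $C_n$ of them, counted with multiplicity.

*Step 2: the gain from one batch.* Define
$$G_t=\{y:\ \exists u\text{ with }y+(I+\Delta)u\in Z_t\ \ \forall\Delta\in\mathcal D_\epsilon\}.$$
This set is compact and convex, and it contains $Z_t$. We claim that, for unit $\theta$,
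$$h_{G_t}(\theta)-h_{Z_t}(\theta)\ge L^{-2}\qquad\text{if }|\theta-\nu|\le2r\text{ for some }\nu\in\mathcal N_t.\tag{17}$$

Let $\nu$ have indices $k_j$, and put $c=\sum_g\operatorname{sign}(\nu^\top g)\,g$, summed over the generators of $Z_t$, with $\operatorname{sign}0=0$. The generators $g_{ijk_j}$ are orthogonal to $\nu$, and every $y\perp\nu$ equals $\sum_{j\ne i}Ly_j\,g_{ijk_j}$. Hence $Z_t$ contains the disc $c+(L^{-1}\mathbb B\cap\nu^\perp)$. The input $u=-\nu/(\epsilon L)$ now shows that $c+\nu/(\epsilon L)\in G_t$. Since $\theta^\top\nu\ge1/2$,
$$h_{G_t}(\theta)\ge\theta^\top c+\frac1{2\epsilon L}\ge\theta^\top c+\frac{25n^3}{L^2}.$$

On the other hand,
$$h_{Z_t}(\theta)-\theta^\top c=\sum_g\big(|\theta^\top g|-\operatorname{sign}(\nu^\top g)\,\theta^\top g\big).$$
A term can be nonzero only if $|\nu^\top g|\le|(\theta-\nu)^\top g|\le2\sqrt{2n}/L^2$. It is then at most $2|(\theta-\nu)^\top g|\le4n/L^2$. Since $|\nu^\top g_{ijk}|\ge|k-k_j|/(\sqrt nL^2)$, a nonzero term requires $|k-k_j|<3n$. There are at most $6n^2$ such terms, so the sum is at most $24n^3/L^2$. This proves (17).

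*Step 3: shrinking the ball.* Fix a smooth $\chi:\mathbb R^n\to[0,1]$ that equals one on $\mathbb B$ and vanishes outside $2\mathbb B$. On the unit sphere, define
$$\varphi_t(\theta)=\sum_{\nu\in\mathcal N_t}\chi\Big(\frac{\theta-\nu}r\Big),\qquad F_t=\sum_{s<t}\varphi_s.$$
Step 1 gives $0\le F_t\le C_n$ and $F_{T_0}\ge1$. It also shows that the Hessian of $|y|F_t(y/|y|)$ has norm at most $C_nL^2$ on the sphere.

Choose $\eta>0$, depending only on $n$, small enough that $\eta\varphi_t\le1$ and that $\eta L^{-2}$ times this Hessian bound is at most $1/2$. Consider the positively homogeneous function
$$|y|\big(1-\eta L^{-2}F_t(y/|y|)\big).$$
At a unit vector $y$, its Hessian annihilates $y$ and is positive definite on $y^\perp$. The function is therefore convex, and is the support function of a compact convex set $Y_t$. We have
$$Y_0=\mathbb B,\qquad Y_{T_0}\subseteq(1-\eta L^{-2})\mathbb B.$$
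By (17) and $Z_t\subseteq G_t$, the inequality $h_{Y_t}-h_{Y_{t+1}}=\eta L^{-2}\varphi_t\le h_{G_t}-h_{Z_t}$ holds on the whole sphere. Equivalently,
$$Z_t\oplus Y_t\subseteq G_t\oplus Y_{t+1}.\tag{18}$$

*Step 4: the tube.* Let $Q=[-\omega,\omega]^n$ with $\omega=\eta/(2\sqrt n\,T_0L^2)$. Since the whole tube can be rescaled, we may assume $\mathcal W\subseteq Q$. Set
$$\mathcal R_t=a^t(Z\oplus Y_t\oplus tQ),\qquad\mathcal W_t=a^{t+1}(Z_t\oplus Q).$$
A full-dimensional zonotope with $m$ generators has at most $2\binom m{n-1}$ facets. For $\mathcal W_t$ we have $m\le(n-1)b+n\le2nb$, so $q_t\le q$.

By (18), each $x\in\mathcal R_t$ can be written as $a^t(y+p)$ with $y\in G_t$ and $p\in Z_t'\oplus Y_{t+1}\oplus tQ$. Let $u$ be an input that certifies $y\in G_t$. Then (4) holds with input $a^{t+1}u$ and center $a^{t+1}p$.

It remains to close the period. On the sphere, $H:=h_{\mathcal R_0}=h_Z+1\le6n^2$, and
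$$h_{\mathcal R_{T_0}}\le a^{T_0}\Big(H-\frac\eta{2L^2}\Big)\le H\exp\Big(\delta T_0-\frac\eta{12n^2L^2}\Big).$$
Thus $\mathcal R_{T_0}\subseteq\mathcal R_0$ whenever
$$\delta\le\frac{\eta\,b^{n-1}}{12\,n^3\,3^{n-1}L^{n+1}}.$$
We have $L\le51n^3\epsilon$ and $b^{n-1}\ge\min\{L^{n-1},\,q/(2(4n)^{n-1})\}$. The last condition therefore follows from (16) for a suitable $c_n$. Replacing $\mathcal R_{T_0}$ by $\mathcal R_0$ and repeating gives the periodic tube.

For the order statement, take $\epsilon=\min\{(c_nq/\delta)^{1/(n+1)},(c_n/\delta)^{1/2}\}\ge1$. Theorem 2 and Proposition 1 give the matching upper bound. ∎

## 6 Numerical Results

Table 1 evaluates the proved formulas for $n=2$ and $q=4$. No simulation is involved.

**Table 1.** Tolerated uncertainty $\epsilon$ with four facets.

| $a$ | SLTMPC [1], any horizon | Rotating square | Any four-facet lumped tube | Best controller |
|---|---|---|---|---|
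| $1.01$ | $\le1$ | $\ge3.73$ ($N=5$) | $\le6.35$ | $7.05$ |
| $1.001$ | $\le1$ | $\ge8.23$ ($N=12$) | $\le13.66$ | $22.36$ |
| $1.0001$ | $\le1$ | $\ge18.44$ ($N=28$) | $\le29.43$ | $70.71$ |

As $a\downarrow1$, the gain from rotation grows like $\delta^{-1/3}$. The remaining gap between the best four-facet lumped tube and the best controller also diverges, like $\delta^{-1/6}$. These figures concern the model uncertainty only. Near a margin, the tube can be large relative to $\mathcal W$.

## 7 Conclusions

For the misaligned plant (2), with fixed $n$, small $\delta>0$ and $2(2n)^{n-1}\le q\le\delta^{-(n-1)/2}$, we have shown that
$$\epsilon_{\rm SL}(q)\asymp_nq^{1/(n-1)},\qquad\epsilon_{\rm var}(q)\asymp_n(q/\delta)^{1/(n+1)},\qquad\epsilon_{\rm opt}\asymp\delta^{-1/2}.$$
A longer filter or a new terminal design cannot improve the first order. Changing the disturbance set along the horizon can improve it by an unbounded factor, but only up to the second. Reaching a fixed fraction of the optimal margin requires order $\delta^{-(n-1)/2}$ facets in either case.

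The bounds count the facets of an enclosure that is shared by all points of a cross-section. They do not limit ellipsoidal enclosures or the size of lifted descriptions. Two questions remain open: the exact constant in (15), and whether linear filters attain the second order when $n\ge3$.
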